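# A SHORT PROOF OF THE GLAD–POLAK THEOREM ON THE LIMITATION OF PENALTY GROWTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper derives the main theorem of Glad and Polak, which validates their test for raising the penalty in a multiplier method, from one explicit inequality. The inequality holds at every point and for every positive penalty, and is proved by expanding a square. We assume twice continuously differentiable data and, as Glad and Polak do, that at every point the gradients of the equality constraints and of the active or violated inequality constraints are linearly independent. Strict complementarity and second order conditions are not needed.

## 1. INTRODUCTION

The multiplier methods of Hestenes [10] and Powell [14] replace a constrained problem by a sequence of unconstrained ones. Fletcher [7] reduced the sequence to a single minimization by making the multiplier a function of $x$. This works only for a sufficiently large penalty $c$, and Mukai and Polak [12] showed how to find one automatically when all constraints are equalities.

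Glad and Polak [8] included inequalities. They constructed a smooth multiplier, an augmented Lagrangian $F(x,c)$, and a test which compares $\nabla_xF$ with a residual $r$ measuring the failure of feasibility and complementarity. Their main result, [8, Theorem 2], says that this test meets the requirements of Polak's algorithm model [13]. The difficult requirement is that, near any given point, the test be passed for all large $c$. They verify it separately at Kuhn–Tucker points and elsewhere, using several arguments by contradiction, an analysis of active sets, and a Taylor expansion which calls for strict complementarity and a second order condition.

The shortest earlier route known to us comes from the work of Di Pillo and Grippo [4,5] and Lucidi [11], continued by André and Silva [1] and by Andreani, Fukuda and Silva [2].† It needs neither strict complementarity nor a second order condition, and it has two parts. First, one multiplies $\nabla_xF$ by the constraint Jacobian, uses the normal equations of the multiplier to write the product as a matrix times $r$, and shows that this matrix has a bounded inverse near a feasible or Kuhn–Tucker point when $c$ is large. Second, one treats the remaining points by a limiting argument. From this work we borrow the use of the normal equations, and the observation that the product of a constraint and its multiplier contains the corresponding residual as a factor.

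Two other results are close to ours. For equality constraints, Goyens, Eftekhari and Boumal [9, Proposition 2.2] obtain an explicit pointwise bound from an orthogonal splitting of the gradient, extending Bertsekas [3, Proposition 4.22]. Dolgopolik [6, Section 4] bounds an analogous residual by the gradient of a different augmented Lagrangian, in which the multipliers are independent variables, and expresses regularity through a positive definite quadratic form.

With inequalities, the splitting in [9] is no longer orthogonal. Our observation is that the cross term helps. Up to an error of lower order in $c$, it controls the components of $r$ belonging to the strictly satisfied inequalities, and these are exactly the constraints left out of the linear independence assumption. This is true whether or not the point is feasible. One computation, Lemma 2 below, therefore replaces both parts of the earlier proofs, with no classification of points, no subsequences and no perturbation of inverse matrices. All the results we use are proved here.

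† Our summary of the proofs in [1,2,4,5,11] is from memory. These papers treat variants of the construction, some under weaker regularity assumptions at infeasible points. Our comparison concerns only the theorem of [8].

## 2. THE PROBLEM AND THE COMPONENTS OF THE METHOD

We study

$$\min\{f(x)\mid g(x)\le 0,\ h(x)=0\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^\ell$ and $m+\ell\ge1$.

**Notation:** $J(x)$ is the $(m+\ell)\times n$ Jacobian of $(g,h)$. The index $j$ always ranges over $1,\dots,m$. Vector norms are Euclidean, matrix norms are the induced ones, and $y_+$ is the componentwise positive part of $y$. □

**Assumption 1:** $f$, $g$ and $h$ are of class $C^2$. □

**Assumption 2:** At each $x\in\mathbb R^n$, the gradients of all components of $h$ and of those $g_j$ with $g_j(x)\ge0$ form a linearly independent family. □

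Assumption 2 is that of [8]. Assumption 1 is weaker than its counterpart there, and the third assumption of [8] is omitted.

**Definition 1:** We call $x$ a K-T (Kuhn–Tucker) point if $g(x)\le0$, $h(x)=0$, and some $v\in\mathbb R^{m+\ell}$ satisfies $\nabla f(x)+J(x)^Tv=0$, with $v_j\ge0$ and $v_jg_j(x)=0$ for all $j$. The set of these points is $\Delta$. □

The multiplier of [8] is

$$u(x)=(\lambda(x),\psi(x))\triangleq\arg\min_{v\in\mathbb R^{m+\ell}}\Big\{\|\nabla f(x)+J(x)^Tv\|^2+\sum_j g_j(x)^2v_j^2\Big\},\tag{2}$$

with $\lambda(x)\in\mathbb R^m$ and $\psi(x)\in\mathbb R^\ell$. Assumption 2 will enter only through the quadratic form

$$q_x(v)\triangleq\|J(x)^Tv\|^2+\sum_j\min\{g_j(x),0\}^2\,v_j^2\tag{3}$$

and its least eigenvalue $\sigma(x)\triangleq\min_{\|v\|=1}q_x(v)$.

**Proposition 1:** Under Assumptions 1 and 2, $\sigma$ is continuous and positive, and $u$ is well defined and of class $C^1$. Moreover, the vector $p(x)\triangleq\nabla f(x)+J(x)^Tu(x)$ satisfies

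$$\langle p(x),J(x)^Tv\rangle=-\sum_j g_j(x)^2\lambda_j(x)v_j\qquad\text{for all }v\in\mathbb R^{m+\ell}.\tag{4}$$

**Proof:** If $q_x(v)=0$, then $J(x)^Tv=0$ and $v_j=0$ whenever $g_j(x)<0$, so $v=0$ by Assumption 2. Thus $\sigma(x)>0$. The coefficients of $q_x$ are continuous in $x$, and hence so is $\sigma$.

The quadratic part of the objective in (2) is at least $q_x$, so its matrix $N(x)$ is positive definite. The unique minimizer is therefore $u=-N^{-1}J\nabla f$, which is $C^1$ because $N$, $J$ and $\nabla f$ are. Equation (4) says that the derivative of the objective at $u(x)$ in the direction $v$ is zero. □

For $c>0$, the augmented Lagrangian of [8] is

$$F(x,c)\triangleq f(x)+\langle\psi(x),h(x)\rangle+\frac c2\|h(x)\|^2+\frac1{2c}\Big\{\|(cg(x)+\lambda(x))_+\|^2-\|\lambda(x)\|^2\Big\}.\tag{5}$$

It is $C^1$ in $x$, since $y\mapsto\|y_+\|^2$ has the continuous gradient $2y_+$. Let $\Delta_c\triangleq\{x\mid\nabla_xF(x,c)=0\}$.

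The method combines a test function $t(x,c)$ with an unconstrained minimization routine for $F(\cdot,c)$, whose possible successors of $x$ form a nonempty set $A(x,c)$.

**Algorithm Model** [8,13]

*Data:* $x_0\in\mathbb R^n$ and penalties $0<c_0<c_1<\cdots$ tending to infinity, for instance $c_k=2^kc_0$. Initially $i=k=0$.

*Step 1:* While $t(x_i,c_k)>0$, record $\bar x_k=x_i$ and increase $k$ by one.

*Step 2:* Stop if $x_i\in\Delta_{c_k}$. Otherwise choose $x_{i+1}\in A(x_i,c_k)$, increase $i$ by one and return to Step 1. □

The next result is due to Polak [13] and is quoted in [8]. It lists what is required of $t$. We include its proof for completeness, although the proof of the main theorem does not use it.

**Theorem 1:** Assume the following.

(i) For each $k$, all accumulation points of any infinite sequence with $z_{i+1}\in A(z_i,c_k)$ lie in $\Delta_{c_k}$.

(ii) $t(\cdot,c)$ is continuous for each $c>0$.

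(iii) If $c>0$, $x\in\Delta_c$ and $t(x,c)\le0$, then $x\in\Delta$.

(iv) Each $\hat x\in\mathbb R^n$ admits $\hat c>0$ and $\hat\varepsilon>0$ such that $t(x,c)\le0$ whenever $c\ge\hat c$ and $\|x-\hat x\|\le\hat\varepsilon$.

If the penalty is raised infinitely often, then $\{\bar x_k\}$ has no accumulation point, so that $\{x_i\}$ is infinite and unbounded. Otherwise, either the algorithm stops at a K-T point, or $\{x_i\}$ is infinite and all its accumulation points are K-T points.

**Proof:** In the first case $t(\bar x_k,c_k)>0$ for all $k$ and $c_k\to\infty$, so (iv) excludes an accumulation point. In the second case let $c$ be the last penalty. If the algorithm stops, (iii) applies to the last iterate. If it does not, then $t(x_i,c)\le0$ for all large $i$. By (i) and (ii), an accumulation point $\hat x$ satisfies $\hat x\in\Delta_c$ and $t(\hat x,c)\le0$, and (iii) applies again. □

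## 3. THE TEST FUNCTION

Following [8], put $a(x,c)\triangleq(g(x)+\lambda(x)/c)_+-\lambda(x)/c$, that is,

$$a_j(x,c)=\max\{g_j(x),\,-\lambda_j(x)/c\}.\tag{6}$$

With the residual $r(x,c)\triangleq(a(x,c),h(x))\in\mathbb R^{m+\ell}$, the test function of [8, Theorem 2] is

$$t(x,c)\triangleq-\|\nabla_xF(x,c)\|^2+\frac1c\|r(x,c)\|^2.\tag{7}$$

Let $U(x)$ be the Jacobian of $u$, and let $M(x)\triangleq\sum_j|g_j(x)\lambda_j(x)|$. Both are continuous and independent of $c$. We omit the arguments $x$ and $c$ where no confusion can arise.

**Lemma 1:** Under Assumptions 1 and 2,

$$\nabla_xF=p+cJ^Tr+U^Tr.\tag{8}$$

**Proof:** We differentiate (5), writing Jacobians with primes, and substitute $(cg+\lambda)_+=\lambda+ca$. The result is

$$\nabla_xF=\nabla f+h'^T(\psi+ch)+\psi'^Th+g'^T(\lambda+ca)+\lambda'^Ta,$$

which is (8). □

**Lemma 2:** Under Assumptions 1 and 2, for every $x\in\mathbb R^n$ and every $c>0$,

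$$\|\nabla_xF\|^2\ \ge\ \tfrac12\|p\|^2+\Big(\tfrac12\sigma c^2-Mc-\|U\|^2\Big)\|r\|^2.\tag{9}$$

**Proof:** Let $b_j\triangleq\min\{g_j,-\lambda_j/c\}$. The product of two numbers equals their maximum times their minimum, so $-g_j\lambda_j=c\,a_jb_j$. Also, $b_j$ differs from $\min\{g_j,0\}$ by at most $|\lambda_j|/c$, so $g_jb_j\ge\min\{g_j,0\}^2-M/c$. Taking $v=r$ in (4), we find

$$\langle p,J^Tr\rangle=-\sum_jg_j^2\lambda_ja_j=c\sum_jg_jb_ja_j^2\ \ge\ c\sum_j\min\{g_j,0\}^2a_j^2-M\|r\|^2.\tag{10}$$

The last sum is the nonnegative second term of $q_x(r)$ in (3). Expanding the square therefore gives

$$\|p+cJ^Tr\|^2\ \ge\ \|p\|^2+c^2q_x(r)-2Mc\|r\|^2\ \ge\ \|p\|^2+(\sigma c^2-2Mc)\|r\|^2.$$

By (8), the left side is at most $2\|\nabla_xF\|^2+2\|U\|^2\|r\|^2$. This proves (9). □

The theorem of Glad and Polak now follows directly.

**Theorem 2:** Under Assumptions 1 and 2, the function $t$ in (7) has properties (ii)–(iv) of Theorem 1.

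**Proof:** (ii) Both $\nabla_xF(\cdot,c)$ and $r(\cdot,c)$ are continuous.

(iii) If $\nabla_xF=0$ and $t\le0$, then $r=0$ by (7), and so $p=0$ by (8). Thus $h=0$ and $\nabla f+J^Tu=0$. By (6), $a_j=0$ means that $g_j\le0$, $\lambda_j\ge0$ and $g_j\lambda_j=0$. Hence $x\in\Delta$, with multiplier $u(x)$.

(iv) Let $S$ be any closed ball about $\hat x$. By Proposition 1 and compactness, there are constants $\sigma_0>0$ and $K$ such that $\sigma\ge\sigma_0$ and $M+\|U\|^2\le K$ on $S$. Put $\hat c\triangleq\max\{1,\,2(K+1)/\sigma_0\}$. For $x\in S$ and $c\ge\hat c$, (9) gives

$$\|\nabla_xF\|^2\ \ge\ c\big(\tfrac12\sigma_0c-K\big)\|r\|^2\ \ge\ c\|r\|^2\ \ge\ \frac1c\|r\|^2,\tag{11}$$

so $t(x,c)\le0$. □

The test is printed in two forms in [8]. The residual has the weight $1/c$ in Theorem 2 there, but the weight $c$ in equation (18). Our proof covers both, since (ii) and (iii) do not depend on the choice and (11) contains both bounds.

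## 4. CONCLUSION

For $C^2$ data satisfying the linear independence assumption of Glad and Polak, the difficult part of their main theorem follows from the pointwise inequality (9). Beyond the orthogonality familiar from equality constraints, the only ingredient is the estimate (10) of one scalar product. The proof treats all points alike, and on every ball it gives an explicit penalty beyond which the test calls for no further increase.
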